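# Minimax rates for diffusion metrics and spectral gaps without a density lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a diagonal entry of the inverse diffusion metric, and the spectral gap, of $\Delta+\alpha\nabla\log f\cdot\nabla$ from $n$ draws of an $s$-Hölder density $f$ that may vanish. The setting is the torus of dimension $d\ge2$, with $1/2<\alpha\le2$. The usual lower bound on $f$ is replaced by a Poincaré inequality or, for the gap, by a Sobolev inequality with exponent slightly above two. The constants of the class are taken sufficiently large. Uniformly consistent estimation is impossible when $\alpha s<2$. When $\alpha s>2$ and $\alpha\ne3/2$, the minimax risk is $n^{-\gamma}$ up to logarithms, where

$$\gamma=\min\Big\{\frac12,\ \frac{\alpha s-2}{s+d},\ \frac{(2\alpha-1)s}{3s+2d-2}\Big\}.$$

The upper bound also holds at $\alpha=3/2$. Root-sample estimation is therefore impossible at every smoothness when $\alpha\le5/4$, which includes the Langevin normalization. For the random-walk normalization $\alpha=2$, the exponent reaches $1/2$ at $s=\max(d+4,2d-2)/3$. The estimator is a truncated linear correction. The lower bounds open hidden gates between two interleaved conducting trees.

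## 1 Model and results

Diffusion operators are used to find bottlenecks in a distribution, and bottlenecks lie where the density is small. The known minimax rates for their eigenvalues and inverse energies assume a density bounded away from zero. We remove this assumption. The root-sample threshold $s=d/4$ then disappears, and the rate depends on how the operator is normalized.

A region with almost no observations can carry a large share of the elliptic energy. Two configurations are extremal: a barrier that nearly fills a region of space, and a single flat barrier on which the density vanishes quadratically. The upper bound shows that no other configuration is worse.

Let $d\ge2$, $1/2<\alpha\le2$ and $s>0$. For a nonzero continuous $f\ge0$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\pi_f$ be the probability measure proportional to $f^\alpha dx$. Close the form $\mathcal E_f(v)=\pi_f|\nabla v|^2$ from smooth functions in $L^2(\pi_f)$. Its generator is

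$$\mathcal L_f=\Delta+\alpha\nabla\log f\cdot\nabla .$$

These are the diffusion-map operators [4]. The value $\alpha=1$ gives the Langevin generator, and $\alpha=2$ gives the limit of the random-walk graph Laplacian. Write $0=\lambda_0(f)\le\lambda_1(f)\le\cdots$ for the min–max values of $-\mathcal L_f$. For a fixed smooth nonconstant score $u$ put

$$F(f)=\sup_v\{2\operatorname{Cov}_{\pi_f}(u,v)-\mathcal E_f(v)\}.$$

At $\alpha=1$ this is the inverse diffusion metric entry of Schubr [14].

For $q\ge2$, let $\mathcal F_{s,q}$ consist of the densities $f\ge0$ with $\|f\|_{C^s}\le B$ and

$$\|v-\pi_fv\|_{L^q(\pi_f)}^2\le L\,\mathcal E_f(v)\quad\text{for all smooth }v.\tag{1}$$

At integer $s$ the derivatives of order $s-1$ are required to be Lipschitz. The case $q=2$ is the Poincaré inequality. Given $n\ge2$ independent observations from $f$, the minimax risk for a target $T$ is

$$\mathcal R_n(T)=\inf_{\widehat T}\sup_{f\in\mathcal F_{s,q}}\big(\mathbb E_f|\widehat T-T(f)|^2\big)^{1/2}.$$

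Set

$$\gamma_1=\frac{\alpha s-2}{s+d},\qquad\gamma_2=\frac{(2\alpha-1)s}{3s+2d-2},\qquad\gamma=\min\{1/2,\gamma_1,\gamma_2\}.$$

Constants $c,C$ may depend on the class and the target.

**Theorem 1.** *Suppose $\alpha s>2$ and the class is nonempty. Let $T=F$ with $q\ge2$, or let $T=\lambda_k$ with $k$ fixed and $q>2$. Then*

$$\mathcal R_n(T)\le Cn^{-\gamma}(\log n)^C.$$

*If $q>2$ and $\min(\gamma_1,\gamma_2)>1/2$, then $\mathcal R_n(T)\le Cn^{-1/2}$.*

**Theorem 2.** *There are $q_0>2$, $B_0$ and $L_0$, depending only on $d,\alpha,s,u$, such that the following hold for $2\le q\le q_0$, $B\ge B_0$, $L\ge L_0$ and $T\in\{F,\lambda_1\}$.*

*(a) If $\alpha s<2$, then $\mathcal R_n(T)\ge c$. If $\alpha s=2$, then $\mathcal R_n(T)\ge c(\log n)^{-C}$.*

*(b) If $\alpha s>2$ and $\alpha\ne3/2$, then $\mathcal R_n(T)\ge cn^{-\gamma}(\log n)^{-C}$.*

*(c) In all cases, $\mathcal R_n(T)\ge cn^{-1/2}$.*

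The exponent equals $1/2$ exactly when

$$\alpha>\frac54\quad\text{and}\quad s\ge\max\Big\{\frac{d+4}{2\alpha-1},\ \frac{2d-2}{4\alpha-5}\Big\}.$$

For $\alpha=1$, two derivatives are necessary for uniform consistency, and the exponent stays below $1/3$ however large $s$ is. We do not determine the logarithmic factors, or the exponent at $\alpha=3/2$ when $\gamma<1/2$. We make no claim about computation.

For densities bounded below, Schubr [14] obtains the rate $n^{-4s/(4s+d)}+n^{-1/2}$ for $F$ at $\alpha=1$. Chaubet and Divol [3] obtain that rate for eigenvalues, for $s\ge2$ and every nonzero $\alpha$, following work on eigenpairs in [7]. Pillaud-Vivien et al. [13] estimate the Poincaré constant of a fixed measure. Hoffmann et al. [11] study the effect of normalization on the population spectrum of nearly separated clusters. The length $n^{-1/(s+d)}$ also governs entropy estimation for vanishing densities [10].

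Several tools come from earlier work. The local scale in Section 2 is that of Fefferman and Phong [6]. The pilot is a minimum distance estimator in the manner of Yatracos [15], and priors with matching moments are used as in [12]. The trees are related to the fractal contact sets of Balci, Diening and Surnachev [1], which extend examples of Zhikov. Their Sobolev inequality follows by a standard chaining method [9].

## 2 Local scales and elliptic bounds

In this section and the next, $\alpha s>2$. Put $\sigma=\min(s,4)$, so that $s>1$ and $\alpha\sigma>2$. Call $h$ admissible if $h>0$ and $\|h\|_{C^s}\le B+1$. Define

$$r_h=\max\{h^{1/\sigma},|D^2h|^{1/(\sigma-2)}\},\qquad w_h=(h\,r_h^{2-\sigma})^{1/2},\qquad e_h=h^\alpha/w_h^2 .$$

The Hessian carries the operator norm and is omitted when $s\le2$. Then $w_h\le r_h\le C$. The length $w_h$ is the width of a barrier and $r_h$ is the spacing between barriers.

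For powers of two $w\le r$, define the stratum $D_h(r,w)=\{r\le r_h<2r,\ w\le w_h<2w\}$. On it $h\asymp t$ and $e_h\asymp Er/w$, where

$$t=r^{\sigma-2}w^2,\qquad E=\frac{t^\alpha}{wr}=r^{\alpha\sigma-2}(w/r)^{2\alpha-1}\le t^{\alpha-2/\sigma}.\tag{2}$$

If $h\ge\tau$ with $\tau\le1$, there are $O(\log^2(2/\tau))$ nonempty strata. We claim that

$$|\nabla\log h|\le C/w_h(x)\quad\text{on }B(x,cw_h(x)),\tag{3}$$

$$\big|\{x:\operatorname{dist}(x,D_h(r,w))\le\rho\}\big|\le C(w+\rho)/r\qquad(\rho\ge0).\tag{4}$$

In particular the integral of $e_h$ over a stratum is at most $CE$.

For $s\le2$, nonnegativity at distance $r_h(x)$ gives $|\nabla h(x)|\le Cr_h(x)^{s-1}$, and Hölder continuity of the gradient gives (3). In this case $w=r$, so (4) is trivial.

For $s>2$, fix $x$ and put $\delta=r_h(x)^{\sigma-2}$. The inequalities $h(x\pm y)\ge0$ for $|y|\le r_h(x)$ bound the odd part of the Taylor polynomial of degree less than $\sigma$ by $Cr_h(x)^\sigma$. Thus $|D^jh(x)|\le Cr_h(x)^{\sigma-j}$ for $j<\sigma$. It follows that $|D^2h|\le C\delta$ on $B(x,r_h(x))$, and that $|D^2h-D^2h(x)|\le\delta/2$ on $B(x,cr_h(x))$. Since $h(x)=\delta w_h(x)^2$, nonnegativity at distance $w_h(x)$ gives $|\nabla h(x)|\le C\delta w_h(x)$. This proves (3).

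For (4) we may assume that $(w+\rho)/r$ is small. Take $x$ in the stratum. The even part of Taylor's formula gives $D^2h(x)\ge-Ch(x)^{1-2/\sigma}$, and this lower bound is small in modulus compared with $\delta=|D^2h(x)|$. Hence $\delta$ is an eigenvalue, and after a rotation $\partial_1^2h\ge\delta/2$ on $B(x,cr)$. Within distance $\rho$ of the part of the stratum in $B(x,cr/2)$, we have $|\partial_1h|\le C\delta(w+\rho)$. Each line in the first direction therefore meets this neighborhood in length at most $C(w+\rho)$. Covering the stratum by $O(r^{-d})$ such balls proves (4).

The resolvent $R_h=(1-\mathcal L_h)^{-1}$ is Markov. We choose versions with $|R_hv|\le\|v\|_\infty$ everywhere. For bounded Borel $v,b$ define

$$G_{v,b}(h)=\sup_\phi\int h^\alpha\big(b+2v\phi-\phi^2-|\nabla\phi|^2\big)=\int h^\alpha(b+vR_hv).$$

Both targets will be reduced to this functional. Take $|v|,|b|\le1$ and drop the subscripts. For admissible $h$, the function $\phi_h=R_hv$ solves $\mathcal L_h\phi_h=\phi_h-v$. By (3), the interior gradient estimate [8] on $B(x,cw_h(x))$ gives $|\nabla\phi_h|\le C/w_h$. The derivative of $G$ is integration against

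$$\Psi_h=\alpha h^{\alpha-1}\big(b+2v\phi_h-\phi_h^2-|\nabla\phi_h|^2\big),\qquad|\Psi_h|\le Ce_h/h.\tag{5}$$

Let $f$ belong to the class. By (2), (4) and (5),

$$\tau\,|\partial_\tau G(f+\tau)|\le C\sum_{\rm strata}(\tau/t)E\le C\tau^{c_0}$$

for some $0<c_0\le1/2$. Also $G(f+\tau)\to G(f)$ as $\tau\downarrow0$. Fixed smooth test functions give the lower limit. The upper limit holds because the bracket in the definition of $G$ is at most two. Integration in $\tau$ and polarization now give

$$|G(f+\tau)-G(f)|+\int f^\alpha|R_{f+\tau}v-R_fv|\le C\tau^{c_0}.\tag{6}$$

From here on $\tau=n^{-1/c_0}$.

## 3 Truncated correction and upper bounds

Put

$$\gamma'=\min\{2s/(2s+d),\gamma_1,\gamma_2\},\qquad\xi=(\log n)^2/n,\qquad\varepsilon=\xi^{\gamma'}.$$

Since $\alpha\le2$, the number $2s/(2s+d)$ is at least $\gamma_1$ when $s\le2$, and at least $\gamma_2$ when $d\ge4$. In the remaining cases it exceeds $1/2$. Thus $\gamma=\min(1/2,\gamma')$, and $\gamma'>1/2$ whenever $\min(\gamma_1,\gamma_2)>1/2$. We take $n$ large and write $\widetilde O$ for a bound up to a power of $\log n$.

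Let $\mathcal S$ consist of the intersections of a cube in $[0,1)^d$ with two sets $\{P>0\}$, where the polynomials have degree less than $s$ and all coefficients and vertices are rational. This class has finite VC dimension. Write $P_fS=\int_Sf$, and let $\mathbb P$ be the empirical measure of half of the sample. The relative deviation inequalities [2, Theorem 5.1] give, with probability at least $1-1/n$,

$$\sup_{S\in\mathcal S}\big|\sqrt{\mathbb PS}-\sqrt{P_fS}\big|\le C\sqrt{(\log n)/n}.$$

Choose the pilot $g$ from a fixed countable $L^1$-dense subset of the class, minimizing this discrepancy to within $n^{-1/2}$. On the same event,

$$\Big|\int_S(f-g)\Big|^2\le C\frac{\log n}{n}\int_S(f+g)\qquad(S\in\mathcal S).\tag{7}$$

We work on this event. The targets are bounded and the final estimates are clipped, so its complement contributes $O(n^{-1/2})$ to the risk.

Call a stratum *retained* if $E\ge\varepsilon$, and let $K_h$ be the union of the retained strata. Put $\chi_h=|f-g|/h$. For every admissible $h\ge\max\{\tau,\min(f,g)\}$ and every retained stratum $D$, we claim that

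$$\int_D\min(\chi_h,\chi_h^2)\le C\,\frac{\varepsilon}{E}\,\frac wr.\tag{8}$$

Set $\eta=t(\varepsilon/E)^{1/2}$ and take a grid whose side $\rho$ is comparable to a small multiple of $\eta^{1/s}$. We first check that

$$\xi\,t\rho^{-d}(1+\rho/w)\le C\eta^2.\tag{9}$$

Each term divided by $\eta^2$ is a monomial in $(r,w)$. Up to constants, it suffices to check the vertices of the region $w\le r\le1$, $E\ge\varepsilon$, which is a triangle in logarithmic coordinates. When $s\le2$, only the edge $w=r$ occurs. At $r=w=1$, the requirement is $\xi\le C\varepsilon^{1+d/(2s)}$, which holds. At the other two vertices $\eta=t$, and the requirement is

$$\xi\le C\min\{t^{1+d/s},\ wt^{1+(d-1)/s}\}.\tag{10}$$

At $r=1$, $w=\varepsilon^{1/(2\alpha-1)}$, the minimum is $\varepsilon^{1/\gamma_2}\ge\xi$. At $r=w=\varepsilon^{1/(\alpha\sigma-2)}$ with $s\le4$, it is $\varepsilon^{1/\gamma_1}\ge\xi$. If $s>4$, then $E=t^{\alpha-1/2}$, so these two vertices have the same $t$ and the second has the larger $w$. This proves (9).

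In a grid cube meeting $D$, approximate $h$ and $f-g$ within $\eta/4$ by rational polynomials $P$ and $P'$ of degree less than $s$. For $\eta\le\eta'\le t$, the sets $S_\pm=\{P<Ct,\ \pm P'>\eta'/2\}$ cover the points of $D$ in the cube where $|f-g|>\eta'$. On each of them $f-g$ has constant sign, and

$$f+g\le|f-g|+2h\le C(t/\eta')|f-g|.$$

So (7) gives $\int_{S_\pm}|f-g|\le C(t/\eta')(\log n)/n$. By (4), at most $C\rho^{-d}(w+\rho)/r$ cubes meet $D$. Multiply by $\eta'/t^2$, and sum over the cubes and the $O(\log n)$ dyadic values of $\eta'$. This bounds the left side of (8) by

$$C\frac{\eta^2}{t^2}\frac wr+C\frac\xi t\,\frac{w+\rho}{r\rho^d},$$

and (9) proves the claim. Summing over strata yields

$$\int_{K_h^c}e_h+\int_{K_h}e_h\min(\chi_h,\chi_h^2)=\widetilde O(\varepsilon).\tag{11}$$

Apply (11) along the path $h_\vartheta=(1-\vartheta)g+\vartheta f+\tau$, $0\le\vartheta\le1$, and index all quantities by $\vartheta$. With $m_\vartheta=\max\{\tau,\min(\vartheta,1-\vartheta)\}$ we have

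$$\chi_\vartheta\le C\min(1,\chi_\vartheta)/m_\vartheta,\qquad\int_0^1m_\vartheta^{-1}d\vartheta\le C\log n.$$

Differentiate the resolvent equation in $\vartheta$ and test with $\dot\phi_\vartheta$. This gives

$$\int h_\vartheta^\alpha\big(\dot\phi_\vartheta^2+|\nabla\dot\phi_\vartheta|^2\big)\le C\int e_\vartheta\chi_\vartheta^2=\widetilde O(\varepsilon)/m_\vartheta^2.\tag{12}$$

Let $A=\{|f-g|\le h_0/2\}$. On $A$ all the $h_\vartheta$ are comparable, and off $A$ we have $\chi_\vartheta\ge1/3$. By (5), (11), (12) and Cauchy–Schwarz,

$$\Big|\int_{A^c}(f-g)\Psi_\vartheta\Big|+\Big|\frac{d}{d\vartheta}\int_A(f-g)\Psi_\vartheta\Big|=\widetilde O(\varepsilon)/m_\vartheta .$$

Integration in $\vartheta$ shows that $G(h_1)-G(h_0)=\int_A(f-g)\Psi_0+\widetilde O(\varepsilon)$. The unknown set $A$ can be replaced by the known set $K=K_{h_0}$. The first term of (11) controls $A\setminus K$, and the second controls $K\setminus A$. With (6), we obtain

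$$G(f)=G(h_0)+\int_K(f-g)\Psi_0+\widetilde O(\varepsilon).\tag{13}$$

Since $h^\alpha\le Ce_h$, (11) also gives $\int_{A^c}(h_0^\alpha+h_1^\alpha)=\widetilde O(\varepsilon)$. Hence, for $|z|\le1$,

$$\pi_fz^2\le C\pi_gz^2+\widetilde O(\varepsilon),\tag{14}$$

and the same holds with $f$ and $g$ exchanged. Use (11) and (12) on $A$, and then (6) and (14), to get

$$\|f^\alpha-g^\alpha\|_1^2+(\pi_f+\pi_g)|R_fv-R_gv|^2=\widetilde O(\varepsilon).\tag{15}$$

Let $\mathbb P'$ be the empirical measure of the other half of the sample, and define

$$\widehat G=G(g+\tau)+(\mathbb P'-P_g)(1_K\Psi_0).$$

Its conditional bias is given by (13). By (4) and (8), a retained stratum has $f$-mass at most $Ctw/r$. Therefore

$$\int_Kf\Psi_0^2\le C\sum_{\rm retained}\frac{E^2r}{tw}=C\sum_{\rm retained}r^{(2\alpha-1)\sigma-4}(w/r)^{4\alpha-5}.$$

The summand is one at $r=w=1$. By (10), it is at most $C\varepsilon^2/\xi$ at the other vertices. Thus $\widehat G$ has conditional root mean squared error $\widetilde O(\varepsilon+n^{-1/2})$. If $\gamma'>1/2$, both exponents in the sum are positive, so the sum is bounded and the error is $O(n^{-1/2})$. The functions $v,b$ may depend on the pilot, and other supremum bounds on them are handled by scaling.

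To estimate $F$, note first that $Z=\int f^\alpha=G_{0,1}(f)$ is bounded above and below. By the Poincaré inequality, the centered solution of $-\mathcal L_f\phi=u-\pi_fu$ is the geometrically convergent series $\sum_{j\ge1}R_f^j(u-\pi_fu)$. Put

$$\tilde u=u-\pi_gu,\qquad\tilde\phi=\sum_{1\le j\le C\log n}R_g^j\tilde u .$$

Telescope the powers, using that $R_f$ contracts $L^2(\pi_f)$ and $R_g$ contracts the supremum norm. Then (15) gives $(\pi_f\tilde u)^2+\pi_f(\tilde\phi-\phi)^2=\widetilde O(\varepsilon)$. Take $v=\tilde u+\tilde\phi$ and $b=-\tilde\phi^2$, and write the test function as $\phi+z$. We find

$$\frac{G_{v,b}(f)}{Z}=F(f)+\sup_z\big\{2(\pi_f\tilde u)(\pi_fz)-\mathcal E_f(z)-\pi_f(z+\phi-\tilde\phi)^2\big\}=F(f)+\widetilde O(\varepsilon).$$

As $\|\tilde\phi\|_\infty\le C\log n$, estimating the numerator and the denominator proves the first bound for $F$.

If $q>2$, inequality (1) bounds the norm of $e^{\mathcal L_f}$ from $L^2$ to $L^\infty$ [5, §2.4]. So $\phi$ is uniformly bounded. The spectrum is discrete, and the normalized eigenfunctions below any fixed level are bounded in number and in supremum norm. Clipping $\tilde\phi$ at the bound for $\phi$ makes $v,b$ bounded, which gives the root-sample assertion for $F$.

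For $\lambda_k$, every density in the class is at least $1/2$ on some ball of fixed radius. Disjoint bumps in that ball show that $\lambda_k\le\bar\lambda$ uniformly. Let $V$ be spanned by the eigenfunctions $v_i$ of $-\mathcal L_g$ with eigenvalue at most $\bar\lambda+1$. By (15), each of the first $k+1$ eigenfunctions for $f$ is an approximate eigenfunction of $R_g$. Its squared distance from $V$ in $L^2(\pi_g)$ is therefore $\widetilde O(\varepsilon)$. By (14) the same is true in $L^2(\pi_f)$.

Let $\Pi$ be the projection onto $V$ in $L^2(\pi_f)$. For a unit vector $\psi$ in the span of these $k+1$ eigenfunctions,

$$\langle\Pi\psi,R_f\Pi\psi\rangle\ge\frac{\langle\Pi\psi,\psi\rangle^2}{1+\lambda_k}=\frac{\|\Pi\psi\|^4}{1+\lambda_k}.$$

By min–max, $(1+\lambda_k)^{-1}$ is within $\widetilde O(\varepsilon)$ of the $(k+1)$st largest eigenvalue of the matrix $(\int f^\alpha v_iR_fv_j)$ relative to $(\int f^\alpha v_iv_j)$. The second matrix is uniformly positive definite by (15), so this eigenvalue is locally Lipschitz in the entries. Polarization expresses every entry through $G$ with bounded $v,b$. This proves Theorem 1.

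## 4 Two interleaved trees

We construct a density with two weakly linked parts that face each other across a very large surface. Permute and reflect the coordinates so that $\partial_1u>0$ on a small cube. We describe the density before shrinking it by a fixed factor into this cube.

Start in the plane. Put $\ell_j=2^{-j/2}$ and $t_j=c\ell_j(j+2)^{-2}$ for $j\ge-1$, with $c$ small. A *frame* is a rectangle with two opposite sides marked $+$ and $-$. Each marked side lies on the center line of a thin rectangle of that sign, called a *wire*. The frame of generation zero is $[0,1]^2$. Its two root wires are $[-t_{-1},t_{-1}]\times[-3,2]$ and the translate by $(1,0)$.

Write a frame of generation $j$ as $[0,X]\times[0,Y]$, with $+$ at the bottom and $-$ at the top. Insert three wires of half-width $t_j$, with signs $+,-,+$ and center lines

$$\{0\}\times[0,Y-2t_{j-1}],\qquad\{X/2\}\times[2t_{j-1},Y],\qquad\{X\}\times[0,Y-2t_{j-1}].$$

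The parent of each is the wire on which it starts. The two frames of the next generation are the left and right halves of $[0,X]\times[4t_{j-1},Y-4t_{j-1}]$, marked on their vertical sides.

Thus $(X,Y)$ becomes $(Y-8t_{j-1},X/2)$. Since $\sum t_j/\ell_j$ is small, both sides remain comparable to $\ell_j$. Extend each frame by $t_j$ past its unmarked sides. By induction, the extended frames of one generation have disjoint interiors and meet no older wires except their two marked ones. In particular, wires of opposite signs are disjoint.

Stop at generation $J\ge0$ and put $\ell=\ell_J$. Call the $2^J$ last frames *sites*. In a site, let $y$ be the signed distance to the line midway between the marked sides. Each half-site has the adjacent wire as its parent and takes its sign.

For a box $Q$, let $\beta_Q$ be $\prod_i(1-x_i^2)_+^{\lceil s\rceil+1}$ in affine coordinates taking $Q$ to the standard cube. Give a wire of generation $j$ the weight $t_j^s\beta_Q$, and a site the weight $\ell^{s-2}y^2\beta_Q$. Multiply all these weights except those of the roots by a small fixed constant. Join the roots by the link $\epsilon_0^{1/\alpha}\beta_Q$, with $Q=[0,1]\times[-5/2,-3/2]$ and $\epsilon_0$ small. Add the weights, multiply by a fixed bump in the other $d-2$ coordinates, and normalize to a density $f_J$.

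At most two weights are positive at any point, so $\|f_J\|_{C^s}\le C$. Let $U$ be the union of the sites, each shrunk by one half about its center in all $d$ coordinates. Then

$$f_J\asymp\delta y^2\ \text{ on }U,\qquad\delta=\ell^{s-2}.$$

Write $\pi,\mathcal E,\mathcal L$ for the objects attached to $f_J$. For a wire or half-site $Q$, let $\mu_Q$ have density equal to its weight raised to the power $\alpha$. Let $\mu_\pm$ be the sums over each sign. Then $\pi\asymp\mu_++\mu_-+\epsilon_0\mu_{\rm link}$, where $\mu_{\rm link}$ is fixed. Constants in this section are independent of $J$ and, unless stated, of $\epsilon_0$.

We claim that $\mu_\pm$, once normalized, satisfy (1) for some fixed $q>2$, and that

$$\ell^{-\alpha s}\int_Uz^2\,d\pi\le H_J\{\mathcal E(z)+\pi z^2\},\qquad H_J=C\max_{j\le J}(j+2)^C\ell_j^{2-\alpha s}.\tag{16}$$

A weight $x^a(1-x)^b$ on $(0,1)$, with $a,b\ge0$, satisfies (1) for some $q>2$. This follows by applying Cauchy–Schwarz to $z(x)-z(1/2)$. The property passes to products with a smaller exponent above two. Indeed the Poincaré inequality tensorizes, and the inequalities of Hölder and Minkowski combine the two mixed $L^2(L^q)$ bounds. Each $\mu_Q$ is comparable to an affine image of such a product.

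Work first in the plane. Let $m_Q$, $z_Q$ and $\mathcal E_Q$ be the mass of $\mu_Q$, the mean of $z$ and $\int|\nabla z|^2d\mu_Q$. In generation $j$ we have $m_Q\le C\ell_j^{\alpha s+2}$, and the reverse inequality holds up to a power of $j+2$. Up to such powers, $Q$ and its parent $Q'$ share a square of side $\ell_j$ on which both measures have density at least $\ell_j^{\alpha s}$. Hence

$$|z_Q-z_{Q'}|^2\le C(j+2)^C\ell_j^{-\alpha s}(\mathcal E_Q+\mathcal E_{Q'}).$$

Sum along the chain from $Q$ to its root $o$, using Cauchy–Schwarz with weights $(j+2)^{-2}$. With $j'$ the generation of $Q'$, this gives

$$\Big(\frac1{m_Q}\int|z-z_o|^qd\mu_Q\Big)^{2/q}\le C\sum_{Q'\text{ in the chain}}(j'+2)^C\ell_{j'}^{-\alpha s}\mathcal E_{Q'}.\tag{17}$$

A box of generation $j'$ has $O(2^{j-j'})$ descendants in generation $j$. Their total mass over all generations is $O(\ell_{j'}^{\alpha s+2})$. By Minkowski's inequality,

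$$\|z-z_o\|_{L^q(\mu_\pm)}^2\le C\sum_{Q'}(j'+2)^C\ell_{j'}^{2(\alpha s+2)/q-\alpha s}\mathcal E_{Q'}.$$

The coefficients are bounded when $q<2+4/(\alpha s)$, which proves the first claim. Summing (17) over the half-sites with $q=2$ proves (16). In higher dimensions, tensorize the first claim and integrate the second over the extra coordinates. The link overlaps both roots, so $\pi$ also satisfies (1), with a constant that depends on $\epsilon_0$.

We next show that the two trees have different potentials. Let $\phi$ be either the Poisson solution for $u$ or a first eigenfunction, scaled to have mean zero and variance one. Let $\phi_\pm$ be its means under $\mu_\pm$. For small $\epsilon_0$,

$$\lambda_2(f_J)\ge2\lambda_1(f_J),\qquad|\phi_+-\phi_-|\ge c,\qquad|\phi-\phi_\pm|+|y||\nabla\phi|\le C\sqrt{\epsilon_0},\tag{18}$$

the last bound holding on the part of $U$ with sign $\pm$.

Let $\chi_0$ equal $\pm1$ on the two trees and interpolate across the link. It belongs to the form domain, because a cutoff within distance $\eta$ of the midlines costs energy $O(\eta^{2\alpha-1})$ for fixed $J$. Since $\mathcal E(\chi_0)\le C\epsilon_0$, we have $\lambda_1\le C\epsilon_0$. If $z$ has mean zero under both $\mu_\pm$, the Poincaré inequalities on the trees and the link give $\pi z^2\le C\mathcal E(z)$. Thus $\lambda_2\ge c$.

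The roots carry almost all the mass and are translates in a direction in which $u$ increases. So $|\operatorname{Cov}_\pi(u,\chi_0)|\ge c$, and $F(f_J)\ge c/\epsilon_0$. The unscaled Poisson solution has energy $F(f_J)$ and $L^2$ norm at least $cF(f_J)$. For either choice of $\phi$ we conclude that

$$\mathcal E(\phi)\le C\epsilon_0,\qquad|\mathcal L\phi|\le C\epsilon_0(1+|\phi|).$$

It follows that $\|\phi-\phi_\pm\|_{L^2(\mu_\pm)}\le C\sqrt{\epsilon_0}$. Unit variance then forces $|\phi_+-\phi_-|\ge c$.

For the pointwise bound use Moser's iteration [8, §8.6]. The function $S=|\phi-\phi_+|+\sqrt{\epsilon_0}$ satisfies $-\mathcal LS\le CS$ weakly. Let $\chi$ be a cutoff in $x_2$ supported in $\{x_2>-1\}$, away from the link. Test with $\chi^2S^{k-1}(1+\chi_0)/2$ for $k\ge2$. The Sobolev inequality for $\mu_+$ gives

$$\|\chi S^{k/2}\|_{L^q(\mu_+)}^2\le Ck^2(1+\|\nabla\chi\|_\infty^2)\int_{\operatorname{supp}\chi}S^kd\mu_+ .$$

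Iteration bounds $S$ on the positive half-sites by $C\|S\|_{L^2(\mu_+)}$. The negative tree is treated in the same way. The interior gradient estimate on balls of radius $c|y|$ completes (18).

## 5 Opening the gates

Choose $\rho\le c\ell$ and $w\le\rho/8$ with $\rho^{s+1}\le\delta w^2\le\rho^s$. Center $N\asymp\rho^{1-d}/\ell$ cubes $Q_i$ of side $\rho$ on the hyperplanes $y=0$, with their doubles disjoint and contained in $U$. For $\theta_i\in\{0\}\cup[\rho,2]$ set

$$b_i=\delta w^2\beta_{Q_i},\qquad h_\theta=f_J+\sum_i\theta_ib_i.$$

The targets do not change when $h_\theta$ is normalized.

The Hölder norms of the $h_\theta$ are bounded. To check (1), center a test function on an open gate at its mean over a subcube at distance comparable to $\rho$ from the hyperplane. On that subcube the gate measure $(\theta_ib_i)^\alpha dx$ is at most $C\pi$. If this measure has mass $m_i$, its unnormalized Sobolev constant is $C\rho^2m_i^{2/q-1}$. This is bounded for $q$ near two, since $m_i\ge c\rho^{\alpha(s+2)+d}$. Summing the $q$th powers over the gates proves (1) for $h_\theta$. Once $\epsilon_0$ is fixed, this determines $q_0,B_0,L_0$.

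Write

$$p=\alpha-\tfrac12,\qquad\kappa=\delta^\alpha w^{2p}\rho^{d-1},\qquad\Sigma(\theta)=\kappa\sum_i\theta_i^p,\qquad M=\kappa N(\rho/w)^{(2\alpha-3)_+}.$$

Here $\kappa\theta_i^p$ is the order of the conductance of gate $i$. Let $\Gamma(\theta)$ denote $F(f_J)-F(h_\theta)$ or $\lambda_1(h_\theta)-\lambda_1(f_J)$. We prove two estimates. If all $\theta_i=1$, then

$$\Gamma\ge c\min\{\kappa N,1/H_J\}-C\ell^{\alpha s}.\tag{19}$$

If $\alpha\ne3/2$ and $\rho$, $M$ and $\kappa NH_J$ tend to zero, there is a linear form $\Lambda(\theta)$, with coefficients $O(M/N)$, such that eventually

$$c\,\Sigma-CM^2\le\Gamma-\Lambda\le C\,\Sigma+CM^2.\tag{20}$$

Constants may now depend on $\epsilon_0$, except those written $C_1$.

Let $\omega=f_J^\alpha/\int f_J^\alpha$ and $\omega+\zeta=h_\theta^\alpha/\int f_J^\alpha$. For the target $F$, center $u$ under $\pi$ and rescale it so that its Poisson solution is $\phi$. The scaling factor is bounded above and below uniformly in $J$. Define

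$$\mathsf q(v)=|\nabla v|^2-2uv+F(f_J)\qquad\text{or}\qquad\mathsf q(v)=|\nabla v|^2-\lambda_1(f_J)v^2 .$$

Then $\Gamma$ is the minimum of $\pi_{h_\theta}\mathsf q(v)$ over centered $v$, with unit variance in the second case. The minimizer $v$ is uniformly bounded, by (1) with exponent $q_0$.

Write $v=\pi v+a\phi+z$. For $F$ take $a=1$. For $\lambda_1$ take $z\perp\phi$, and choose the sign of $v$ so that $a\ge0$. The constraints and the gap in (18) give

$$|\pi v|\le C\!\int\zeta,\qquad|a-1|\le C\Big(\mathcal E(z)+\int\zeta\Big),\qquad\int\omega\,\mathsf q(v)\ge\tfrac12\mathcal E(z)-C\Big(\int\zeta\Big)^2.\tag{21}$$

Put $w_i=w\sqrt{\theta_i}$. Let $\mathcal I$ be the union of the layers $Q_i\cap\{|y|<w_i\}$, and let $\mathcal O$ be the rest of the gates. With $W=\mathcal E(z)+\int_{\mathcal I}\zeta|\nabla v|^2$, (21) implies

$$\Big(1+\int\zeta\Big)\Gamma\ge\tfrac12W-C\int\zeta.\tag{22}$$

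Suppose $a\ge1/2$. Consider a line normal to the hyperplane through the central half of an open gate. For almost every such line, $v$ is absolutely continuous across the layer, where $\zeta\ge\delta^\alpha w_i^{2\alpha}/C_1$. The jump in (18) gives

$$1\le C_1\{|v(w_i)-v(-w_i)|^2+z(w_i)^2+z(-w_i)^2\}.$$

Apply Cauchy–Schwarz across the layer to the first term. For the other two, compare $z(\pm w_i)$ with its values at distance comparable to $\ell$, and use $\int_{w_i}^\infty y^{-2\alpha}dy\le C_1w_i^{-2p}$. With integrals along the line in $U$, we obtain

$$\delta^\alpha w_i^{2p}\le C_1\int_{\mathcal I}\zeta|\partial_yv|^2+C_1\int\omega|\partial_yz|^2+C_1\delta^\alpha w^{2p}\ell^{-1-\alpha s}\int\omega z^2 .$$

Integrate over the lines and sum over the gates. By (16) and the Poincaré inequality,

$$\Sigma\le C_1W+C\kappa NH_J\,\mathcal E(z).\tag{23}$$

If instead $a<1/2$, then (21) gives $W\ge c-C\int\zeta$. Since $\int\zeta\le C\ell^{\alpha s}$, (22) proves (19) in both cases.

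For (20), set $\zeta'=\alpha\omega\sum_i\theta_ib_i/f_J$ if $\alpha>3/2$, and $\zeta'=0$ if $\alpha<3/2$. On gate $i$ we have $\omega\asymp\delta^\alpha|y|^{2\alpha}$ and $\zeta'\le C_1\omega(w_i/y)^2$. Outside the layer, $\zeta\le C_1\omega(w_i/y)^2$. If $\alpha>3/2$, also $|\zeta-\zeta'|\le C_1\omega(w_i/y)^4$ there. Integrating these powers of $y$ gives

$$\int_{\mathcal O}\frac{|\zeta-\zeta'|+\zeta^2/\omega}{y^2}+\int_{\mathcal I}\Big(\frac{\zeta'}{y^2}+\frac{\zeta}{w_i^2}\Big)\le C_1\Sigma,\tag{24}$$

together with

$$\int\zeta+\int_{\mathcal O}\frac{\zeta}{y^2}\le CM,\qquad\int_{Q_i}\frac{\zeta'}{y^2}\le C\theta_iM/N.$$

Define $\Lambda=\int\zeta'\mathsf q(\phi)$. It is linear in $\theta$, and its coefficients have the stated size. On the gates, (18) gives $|\mathsf q(\phi)|\le(C_1\epsilon_0+o(1))/y^2$. Hence

$$\Big|\int_{\mathcal O}\zeta\,\mathsf q(\phi)-\Lambda\Big|\le(C_1\epsilon_0+o(1))\Sigma.\tag{25}$$

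For the upper bound choose a cutoff $\chi$ that vanishes within $w_i/2$ of each open face $Q_i\cap\{y=0\}$ and equals one beyond distance $w_i$. We have $\zeta\le C\omega$ on its support, so $\chi\phi$ belongs to the form domain of $h_\theta$. The equation for $\phi$ and the gradient bound give

$$\int\omega\,\mathsf q(\chi\phi)\le\mathcal E((1-\chi)\phi)\le C\Sigma.$$

With (24) and (25), this yields $\int(\omega+\zeta)\mathsf q(\chi\phi)\le\Lambda+C\Sigma$. The right side is $O(M)$. Under $\pi_{h_\theta}$, the means of $\chi\phi$ and of the centered score are $O(M)$, and the variance of $\chi\phi$ is $1+O(M)$. Centering and normalizing therefore cost $O(M^2)$. This proves the upper bound in (20).

Now (21) and (22) give $\mathcal E(z)=O(M)$ and $a=1+O(M)$. On $\mathcal O$,

$$\mathsf q(v)\ge\mathsf q(\phi)-3|\nabla\phi||\nabla z|-C|z|-CM/y^2 .$$

By (18) and (24), the integrals of the two middle terms against $\zeta$ are at most $C_1(\epsilon_0\Sigma\,\mathcal E(z))^{1/2}$ and $C\rho(\Sigma\,\mathcal E(z))^{1/2}$ in modulus. On $\mathcal I$ use $\mathsf q(v)\ge|\nabla v|^2-C$ and $\int_{\mathcal I}\zeta=o(\Sigma)$. Combining these bounds with (21) and (25) gives

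$$\Big(1+\int\zeta\Big)\Gamma\ge\Lambda+\tfrac14W-(C_1\epsilon_0+o(1))\Sigma-CM^2 .$$

By (23), eventually $W\ge\Sigma/(2C_1)$. Fixing $\epsilon_0$ sufficiently small proves (20).

## 6 Lower bounds

The risk is nonincreasing in $n$, so it suffices to treat large $n$.

Suppose $\alpha s\le2$. Take $\ell\asymp n^{-2/s}$, and let $\rho$ and $w$ be small multiples of $\ell$. Then $\kappa N\asymp\ell^{\alpha s-2}\ge c$. Opening every gate changes the law of the sample by at most $Cn\ell^s=o(1)$ in total variation. By (19) it changes the target by at least $c/H_J$. Here $H_J$ is bounded if $\alpha s<2$, and at most a power of $\log n$ if $\alpha s=2$. This proves (a).

For (b), we have $p\in(0,1)\cup(1,2)$. Given $A>1$ and an integer $k\ge2$, we construct probability measures $\nu_0,\nu_1$ on $\{0\}\cup[k^{-C},1]$ whose first $k$ moments agree and for which

$$\nu_1(\theta^p)\ge A\,\nu_0(\theta^p),\qquad\nu_1(\theta^p)\ge k^{-C}.\tag{26}$$

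This is impossible at $p=1$, that is, at $\alpha=3/2$.

If $p<1$, start from the point masses at $0$ and at $\eta$, and put $a=1$. If $p>1$, start from the point mass at $a\eta$ and the law with masses $1-a$ at $0$ and $a$ at $\eta$, where $a^{p-1}=1/(2A)$. The second law has $p$th moment $a\eta^p$, and the first has at most $1/(2A)$ times this. They agree on polynomials of degree less than $\lceil p\rceil$.

Markov's inequality $\|P'\|_{[0,1]}\le2k^2\|P\|_{[0,1]}$ holds for polynomials of degree at most $k$. If $4k^2\eta\le1$, it gives $\|P\|_{[0,1]}\le2\|P\|_{[\eta,1]}$. It also bounds the second expectation of $P$ minus the first, in modulus, by $C(k^2\eta)^{\lceil p\rceil}\|P\|_{[\eta,1]}$. By Hahn–Banach, this difference is represented by a signed measure on $[\eta,1]$ with mass zero and variation at most $C(k^2\eta)^{\lceil p\rceil}$. Add its positive part to the first law and its negative part to the second, and normalize. Since $\lceil p\rceil>p$, the choice $\eta=k^{-C}$ gives (26).

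Take $k=\lceil\log n\rceil$ and draw the $\theta_i$ independently from $\nu_0$ or from $\nu_1$. With $m=\int b_i$, sample from

$$f_\theta=\Big(1-m\sum_i\theta_i\Big)f_J+\sum_i\theta_ib_i .$$

This is a multiple of $h_{\theta'}$ with $\theta'=(1+O(mN))\theta$. Fix all coordinates but $\theta_i$, and let $\bar f$ be the density with $\theta_i=1$. Then

$$f_\theta=\bar f-(1-\theta_i)(b_i-mf_J),\qquad I=\int\frac{(b_i-mf_J)^2}{\bar f}\le C\delta w^3\rho^{d-1}.$$

The squared $L^2(\bar f^{\otimes n})$ distance between the two mixture likelihood ratios is

$$\sum_{j>k}\binom njI^j\Big(\int(1-\theta)^j\,d(\nu_1-\nu_0)\Big)^2\le\sum_{j>k}\frac{(nI)^j}{j!}.$$

If $nI\le C$, this is smaller than every power of $1/n$. Changing the prior one coordinate at a time then shows that the total variation distance between the full mixtures tends to zero.

Two designs have $nI\le C$. In the first, $\ell\asymp n^{-1/(s+d)}$, $\rho=c\ell$ and $w=\rho(\log n)^{-C_2}$. Then

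$$\kappa N\asymp n^{-\gamma_1}(\log n)^{-2pC_2},$$

and $\kappa NH_J\to0$ if $C_2$ is large.

The second design is needed only when $\gamma_2<\min(1/2,\gamma_1)$. This forces $s>2$ and $(4\alpha-5)s<2d-2$. Take $J=0$, $w=\rho^{s/2}$ and $\rho^{3s/2+d-1}=1/n$. Then $\kappa N\asymp n^{-\gamma_2}$.

In both designs,

$$M^2+M\,mN+M/\sqrt N\le Cn^{-c}\kappa N.\tag{27}$$

This is immediate when $M/(\kappa N)$ is at most a power of $\log n$. The remaining case is the second design with $\alpha>3/2$. There the three terms, divided by $\kappa N$, are bounded by constants times

$$w^{5-2\alpha},\qquad w,\qquad\rho^{\{d-1-(s-2)(2\alpha-3)\}/2}.$$

The last exponent is positive because $(s-2)(2\alpha-3)<(2\alpha-5/2)s<d-1$.

The form $\Lambda$ has the same mean under the two priors. Both $\Lambda$ and $\Sigma$ have standard deviation $O(M/\sqrt N)$. Replacing $\theta$ by $\theta'$ changes them by $O(M\,mN)$. Choose $A$ large compared with the ratio of the constants in (20). By (26), (27) and Chebyshev's inequality, with probability tending to one the target lies, under the two priors, in two half-lines separated by $c\kappa N(\log n)^{-C}$. An estimator with risk of smaller order would distinguish the mixtures. This proves (b) when $\gamma<1/2$, and (c) covers the case $\gamma=1/2$.

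For (c), compare the uniform density with $1+\eta\psi$, where $\eta=c/\sqrt n$. Both belong to the class after adjusting $q_0,B_0,L_0$. For $\lambda_1$, take $\psi=\cos4\pi x_1$. The test function $\cos2\pi x_1$ shows that the gap falls by at least $c\eta$.

For $F$, let $\phi_0$ be the centered Poisson solution at the uniform density, and take

$$\psi=2\Big(u-\int u\Big)\phi_0-|\nabla\phi_0|^2-F(1).$$

This function has mean zero. As observed in [14], it is negative at a zero of $\phi_0$, so it does not vanish identically. Testing with $\phi_0$ gives $F(1+\eta\psi)\ge F(1)+\alpha\eta\int\psi^2-C\eta^2$. For either target, the two product laws have small chi-square distance. This proves Theorem 2.

## References

[1] A. Kh. Balci, L. Diening and M. Surnachev, *New examples on Lavrentiev gap using fractals*, arXiv:1906.04639.

[2] S. Boucheron, O. Bousquet and G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. 9 (2005), 323–375.

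[3] Y. Chaubet and V. Divol, *Minimax spectral estimation of weighted Laplace operators*, arXiv:2511.22694.

[4] R. R. Coifman and S. Lafon, *Diffusion maps*, Appl. Comput. Harmon. Anal. 21 (2006), 5–30.

[5] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

[6] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Natl. Acad. Sci. USA 75 (1978), 4673–4674.

[7] N. García Trillos, C. Li and R. Venkatraman, *Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds*, arXiv:2506.00171.

[8] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[9] P. Hajłasz and P. Koskela, *Sobolev met Poincaré*, Mem. Amer. Math. Soc. 145 (2000), no. 688.

[10] Y. Han, J. Jiao, T. Weissman and Y. Wu, *Optimal rates of entropy estimation over Lipschitz balls*, Ann. Statist. 48 (2020), 3228–3250.

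[11] F. Hoffmann, B. Hosseini, A. A. Oberai and A. M. Stuart, *Spectral analysis of weighted Laplacians arising in data clustering*, arXiv:1909.06389.

[12] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), 221–253.

[13] L. Pillaud-Vivien, F. Bach, T. Lelièvre, A. Rudi and G. Stoltz, *Statistical estimation of the Poincaré constant and application to sampling multimodal distributions*, arXiv:1910.14564.

[14] S. Schubr, *Sharp minimax rates for inverse diffusion metric inference*, Luminary Oddities, November 2026.

[15] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985), 768–774.
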